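# A short proof of a corrected convergence theorem for the sequential cutting plane algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Still and Westerlund state that every limit point of their sequential cutting plane algorithm is a Karush–Kuhn–Tucker (KKT) point. Here the analysis is reduced to one identity for the linearized merit function. The functions are assumed continuously differentiable, the line searches exact and the penalty parameters sufficiently large. For the unmodified algorithm, a limit point is shown to be a KKT point if it is feasible or if the steps tend to zero. Every limit point is a KKT point if the merit weights exceed the multipliers by a fixed margin and arbitrarily short steps that remove the violation of an inequality are not accepted. Some restriction is unavoidable: a convex example in two variables, with ties resolved unfavourably, shows that the original statement is false.

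*Keywords:* Nonlinear programming; Sequential linear programming; Global convergence

## 1. Introduction

The solution of nonlinear programming (NLP) problems by successive linear programming (LP) goes back to Griffith and Stewart [5]. Convergence proofs based on exact penalty functions were given by Han [6] for quadratic subproblems. For linear subproblems they were given by Zhang, Kim and Lasdon [11], Fletcher and Sainz de la Maza [4] and Byrd et al. [2]. These results do not cover the sequential cutting plane (SCP) algorithm of Still and Westerlund [9], whose trust region follows the length of the last step and whose main line search does not minimize the merit function.

The main result of [9], Theorem 8, states that every limit point of the SCP iterates is a KKT point. Its proof, the only one known to the author, uses seven preliminary results and a generalization of a theorem of Han and Mangasarian [7].

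In this paper the change in the linearized merit function is written as a sum of three nonpositive terms. The LP optimality conditions give their signs and show that they can vanish together only at a KKT point. This replaces the separate descent arguments for feasible and infeasible iterates in [9]. No result of [9] is used.

The theorem cannot be proved exactly as printed, because it is false (Section 4). With exact line searches and large penalty parameters, Theorem 4 obtains its conclusion under any one of three additional conditions. The proof also covers trust regions that shrink to a point. This case is not treated in [9], although it occurs whenever the iterates converge.

Several ingredients are known. The use of the linearized penalty function is standard [2,4,11]. Wang et al. [10, Section 2.1] read the dual of an LP subproblem as a KKT residual. Step 1 of the main proof repairs the line search argument of [9, Lemma 7], and Step 3 is the classical path length argument for trust region methods [3, Section 6.4]. Failures of other methods, caused by Wolfe line searches on nonsmooth functions and by collapsing trust regions, are described in [1] and [8], respectively.

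### 1.1. Overview

The problem is

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad x\in R^n,$$

where $f$ and $c=(g,h)$ are continuously differentiable. Some of the inequalities are linear and define a nonempty bounded polyhedron $X$.

Write $[z]_i=\max\{z_i,0\}$ when $i$ is the index of an inequality, and $[z]_i=|z_i|$ when it is the index of an equality. Thus $v(x)=[c(x)]$ is the vector of constraint violations. Inequalities and absolute values of vectors are componentwise. A feasible $x$ is a *KKT point* if some $y=(\lambda,\mu)$ with $\lambda\ge0$ satisfies $\nabla f(x)+c'(x)^Ty=0$ and $y^Tc(x)=0$.

The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at $x$ if $h'(x)$ has full row rank and some $z$ satisfies $h'(x)z=0$ and $\nabla g_j(x)^Tz<0$ for all $j$ with $g_j(x)\ge0$. In [9] it is assumed at every point. Here it is needed only in Proposition 2.

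## 2. Algorithm

This section recalls the algorithm summarized in [9, Section 2.5].

### 2.1. LP subiterations

The trust region is $\Delta B$, where $\Delta>0$ and $B=[d^L,d^U]$ is the initial box, with $d^L<0<d^U$. For a constant $C>0$, the problem $LP(x)$ is

$$\begin{aligned}\min\quad&\nabla f(x)^Td+C\Big(\sum_j t^g_j+\sum_j t_j^++\sum_j t_j^-\Big)\\ \text{s.t.}\quad&g(x)+g'(x)d\le t^g,\qquad h(x)+h'(x)d=t^+-t^-,\\&0\le t^g\le\max\{g(x),0\},\qquad 0\le t^\pm\le|h(x)|,\qquad d\in\Delta B.\end{aligned}\tag{1}$$

Every feasible point of (1) satisfies

$$[c(x)+c'(x)d]\le v(x).\tag{2}$$

Its objective value is at least $\nabla f(x)^Td+C\sum_i[c(x)+c'(x)d]_i$, with equality for the best choice of $t$.

Iteration $k$ first solves $LP(x^k)$ with $\Delta=\Delta_k$. This gives a direction $d^k$ and multipliers $y^k=(\lambda^k,\mu^k)$ for the linearized constraints. The step $\alpha^k$ minimizes $\widetilde L(x^k+\alpha d^k)$ over $0\le\alpha\le1$, where $\rho\ge0$ is fixed and

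$$\widetilde L(x)=f(x)+\sum_i|y_i^k|\big(v_i(x)+\rho\,v_i(x)^2\big).$$

The subiterations end here if this step is close to one, meaning at least $1-\tau$ for a fixed $\tau>0$. Otherwise the procedure may be repeated from the new point. Each later LP requires $d$ to be conjugate to the earlier directions with respect to a BFGS matrix $H$, initially the identity. The proof uses no property of these later subiterations.

### 2.2. NLP iterations

The merit function is $M(x)=f(x)+w^Tv(x)$, with fixed weights $w>0$. Let $D_k=D_{d^k}M(x^k)$ be its directional derivative and let $0<\sigma<\eta<1$. The last point computed is *accepted* as $x^{k+1}$ if

$$M(x^{k+1})\le M(x^k+\alpha^kd^k),\tag{3}$$

$$M(x^k+\alpha^kd^k)\le M(x^k)+\sigma\alpha^kD_k,\tag{4}$$

$$\alpha^k=1\quad\text{or}\quad D_{d^k}M(x^k+\alpha^kd^k)\ge\eta D_k.\tag{5}$$

Otherwise it is *rejected*, and $x^{k+1}$ is found by repeating the line searches from $x^k$, in the same directions, with $M$ in place of $\widetilde L$. In that case $\alpha^k$ denotes the new first step. It minimizes $M(x^k+\alpha d^k)$ over $[0,1]$, and (3) holds.

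### 2.3. Updating trust region bounds

Let $\|s\|=\max_l|s_l|/\min\{-d^L_l,d^U_l\}$, and let $\|\cdot\|_*$ be the dual norm. The unit ball of $\|\cdot\|$ lies in $B$. Put $\delta=\|x^{k+1}-x^k\|/\Delta_k$, and let $0<\delta^{\rm dec}<\frac12<\delta^{\rm inc}<1$.

The radius is multiplied by $\delta/\delta^{\rm dec}$ if $\delta<\delta^{\rm dec}$ and by $2\delta$ if $\delta>\delta^{\rm inc}$. Otherwise it is unchanged. Consequently,

$$\Delta_{k+1}\le\|x^{k+1}-x^k\|/\delta^{\rm dec},\qquad\text{and}\qquad\Delta_{k+1}\ge\Delta_k\ \text{ if }\ \delta\ge\delta^{\rm dec}.\tag{6}$$

### 2.4. Penalty parameters and crossing steps

Let $\bar x$ be a limit point of the iterates. As in [9], $w$ and $C$ are assumed to be large enough:

**(A1)** $|y^k|<w$ for all $k$.

**(A2)** If $\bar x$ is infeasible, then $d=0$ is not optimal in $LP(\bar x)$.

Assumption (A1) is [9, (2)–(3)]. Assumption (A2), which by convexity does not depend on $\Delta$, follows from the requirement of [9] that the LP solution reduce the infeasibility. That requirement is applied at $\bar x$ in the proof of Theorem 8 there.

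A step is called *crossing* if $g_j(x^k)>0\ge g_j(x^k+\alpha^kd^k)$ for some $j$. The purpose of (5) is to exclude very short steps, but a crossing step can pass this test because the slope of $M$ jumps. A simple safeguard is to reject crossing steps with $\alpha^k$ below a fixed positive threshold. The results of Section 3 hold with or without these extra rejections.

## 3. Convergence

Lemma 1 collects the LP optimality conditions, and Proposition 2 shows that (A2) can be met. Lemma 3 bounds a residual away from zero near any point that is not a KKT point. The convergence result is Theorem 4.

Let $d$ and $y$ be primal and dual optimal for $LP(x)$. Put $c=c(x)$, $a=c'(x)d$ and $r=\nabla f(x)+c'(x)^Ty$. For $0\le\alpha\le1$, define the linearized violation and the complementarity error by

$$u(\alpha)=[c+\alpha a],\qquad e(\alpha)=|y|^Tu(\alpha)-y^T(c+\alpha a).$$

The linearized change in $M$ is $\ell(\alpha)=\alpha\nabla f(x)^Td+w^T(u(\alpha)-u(0))$. The functions $u_i$, $e$ and $\ell$ are convex. Substituting the definitions gives the identity

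$$\ell(\alpha)=\alpha\,r^Td+\big(e(\alpha)-e(0)\big)+(w-|y|)^T\big(u(\alpha)-u(0)\big).\tag{7}$$

The first lemma shows that, under (A1), none of the three terms is positive.

**Lemma 1.** *The following statements hold.*

*(i) $r^Td\le-\Delta\|r\|_*$.*

*(ii) If $u_i(1)>0$, then $|y_i|\ge C$.*

*(iii) The function $e$ is nonincreasing and $e(1)=0$.*

*(iv) The function $u$ is nonincreasing on $[0,\frac12]$. For all $\alpha\in[0,1]$, $u(\alpha)\le u(0)$ and $u_i(1)\le\max\{u_i(\alpha),|a_i|\}$.*

**Proof.** By LP duality, $\lambda\ge0$ and the solution of (1) minimizes

$$r^Td+\sum_j(C-\lambda_j)t_j^g+\sum_j(C-\mu_j)t_j^++\sum_j(C+\mu_j)t_j^-$$

subject to the simple bounds alone. Minimization in $d$ gives (i).

If $c_i+a_i>0$, the corresponding $t^g$ or $t^+$ is positive, so $y_i\ge C$. If $c_i+a_i<0$, then $y_i=0$ for an inequality, which is slack, and $y_i\le-C$ for an equality, whose $t^-$ is positive. This gives (ii) and $e(1)=0$. Since $e$ is convex and nonnegative, (iii) follows.

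For an inequality, (2) gives $u_i\equiv0$ or $a_i\le0$, so $u_i$ is nonincreasing. For an equality, (2) gives $a_i=-\theta c_i$ with $0\le\theta\le2$, so $u_i(\alpha)=|1-\theta\alpha|\,|c_i|$. In both cases (iv) follows. □

**Proposition 2.** *Assume that the EMFCQ holds on a compact set $S$. If $C$ is large enough, there is no infeasible $x\in S$ for which $d=0$ is optimal in $LP(x)$.*

**Proof.** Otherwise there are such points $x_\nu\to x^*\in S$, with constants $C_\nu\to\infty$ and multipliers $y_\nu$. Lemma 1 gives $r=0$ and $\|y_\nu\|_\infty\ge C_\nu$. A limit point $(\lambda,\mu)\ne0$ of $y_\nu/\|y_\nu\|_\infty$ therefore satisfies $g'(x^*)^T\lambda+h'(x^*)^T\mu=0$. Moreover $\lambda\ge0$, and $\lambda_j=0$ when $g_j(x^*)<0$. Multiplication by the vector $z$ of the EMFCQ gives $\lambda=0$. The rank condition then gives $\mu=0$, a contradiction. □

The three terms of (7) suggest the residual

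$$R=\|r\|_*+e(0)+\sum_i\big(u_i(0)-u_i(1)\big),$$

all of whose summands are nonnegative. Let $R_k$ be its value for $LP(x^k)$.

**Lemma 3.** *Assume (A1) and (A2). If $\bar x$ is not a KKT point, there are a closed ball $U$ centred at $\bar x$ and a $\gamma>0$ such that $R_k\ge\gamma$ whenever $x^k\in U$.*

**Proof.** Otherwise $x^k\to\bar x$ and $R_k\to0$ along some sequence of indices, and by (A1) one may assume $y^k\to y$. In the limit,

$$\nabla f(\bar x)+c'(\bar x)^Ty=0,\qquad y^Tc(\bar x)=|y|^Tv(\bar x).$$

If $\bar x$ were feasible, these would be the KKT conditions. Hence $\bar x$ is infeasible.

Since $u(1)\to v(\bar x)$, Lemma 1(ii) gives $|y_i|\ge C$ whenever $v_i(\bar x)>0$. Let $d$ be feasible in $LP(\bar x)$ and put $z=c(\bar x)+c'(\bar x)d$. Then $0\le[z]\le v(\bar x)$ by (2), and so

$$\nabla f(\bar x)^Td=y^T\big(c(\bar x)-z\big)\ge|y|^T\big(v(\bar x)-[z]\big)\ge C\sum_i\big(v_i(\bar x)-[z]_i\big).$$

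Thus $d=0$ is optimal in $LP(\bar x)$, contrary to (A2). □

**Theorem 4.** *Let $\bar x$ be a limit point of an infinite sequence $\{x^k\}$ generated by the algorithm of Section 2, and assume (A1) and (A2). Then $\bar x$ is a KKT point if at least one of the following conditions holds.*

*(a) The values $\alpha^k$ of the accepted crossing steps are bounded away from zero, and $\sup_k|y_i^k|<w_i$ for all $i$.*

*(b) The point $\bar x$ is feasible.*

*(c) $x^{k+1}-x^k\to0$.*

The first part of (a) is enforced by the safeguard of Section 2.4. The second part says that (A1) stays strict in the limit. Strictness at the limit is also used in [9], where the descent theorem is applied at $\bar x$.

**Proof.** The index $k$ is omitted where possible. Convexity, (7) and Lemma 1 give

$$D_k=\ell'(0+)\le\ell(1)\le r^Td-e(0)\le0,\qquad \ell(\alpha)\le\alpha\ell(1).\tag{8}$$

Hence the reductions $P_k=M(x^k)-M(x^{k+1})$ are nonnegative. Since $\bar x$ is a limit point, $M(x^k)\to M(\bar x)$ and $\sum_kP_k<\infty$.

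Suppose that $\bar x$ is not a KKT point, and take $U$ and $\gamma$ from Lemma 3. In case (b), shrink $U$ so that $\sum_iv_i\le\gamma/2$ on $U$. The set $K=\{k:x^k\in U\}$ is infinite. The directions $d^k$, $k\in K$, are bounded, because by (2) the points $x^k+d^k$ violate the linear constraints defining $X$ by a bounded amount.

The gradients are uniformly continuous on bounded sets, $y$ is bounded and $[\,\cdot\,]$ is Lipschitz continuous. Therefore, uniformly for $k\in K$ as $\alpha\|d\|\to0$,

$$M(x+\alpha d)-M(x)=\ell(\alpha)+o(\alpha\|d\|),\tag{9}$$

$$\widetilde L(x+\alpha d)-\widetilde L(x)=\alpha r^Td+e(\alpha)-e(0)+\rho\sum_i|y_i|\big(u_i(\alpha)^2-u_i(0)^2\big)+o(\alpha\|d\|).\tag{10}$$

*Step 1: $\Delta_k\to0$ along $K$.*

In case (c) this follows from (6). In the other cases, suppose that $\Delta_k\ge\varepsilon>0$ for infinitely many $k\in K$, and consider only these $k$. Then $\ell(1)\le-\beta$ for a fixed $\beta>0$. In case (a) this holds because (7) and Lemma 1 bound $-\ell(1)$ below by a fixed positive multiple of $R_k$. In case (b) one has $\|r\|_*+e(0)\ge\gamma/2$, which gives the stronger bound $r^Td-e(0)\le-\beta$.

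By (8) and (9), a fixed small $\alpha$ reduces $M$ by at least a fixed positive amount. A rejected iteration does at least as well, so all but finitely many of these iterations are accepted. For them, (3) and (4) give $\sigma\beta\alpha^k\le P_k$. Hence $\alpha^k\to0$.

In case (b), the right-hand side of (10) is at most $-\alpha\beta+o(\alpha)$, since $e(\alpha)\le(1-\alpha)e(0)$ and $u(\alpha)\le u(0)$. Thus the minimizer $\alpha^k$ reduces $\widetilde L$ by at least a fixed positive amount. This is impossible when $\alpha^k\to0$.

In case (a), the steps are eventually not crossing. Put $x'=x+\alpha^kd$ and compare $D_dv_i(x')$ with $D_dv_i(x)$. If $c_i(x)$ and $c_i(x')$ have the same nonzero sign, the two derivatives differ by $o(1)$. Otherwise $c_i$ has a zero on the segment from $x$ to $x'$, so $c_i(x)=o(1)$, and (2) gives the following.

- For an equality, $|a_i|\le2|c_i(x)|$. Both derivatives are $o(1)$.
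- For an inequality, $c_i(x)\le0$ since the step is not crossing, and so $a_i\le-c_i(x)$. Thus $D_dv_i(x')\le o(1)$, while $D_dv_i(x)\ge0$.

Hence $D_dM(x')\le D_k+o(1)$. Now (5) gives $(1-\eta)D_k\ge-o(1)$, which contradicts $D_k\le-\beta$.

*Step 2: for large $k\in K$, $\Delta_{k+1}\ge\Delta_k$ and $\|x^{k+1}-x^k\|=O(P_k)$.*

Both $e(0)=e(0)-e(1)$ and $u(0)-u(1)$ are $O(\Delta)$. By Step 1 and Lemma 3, eventually $\|r\|_*\ge\gamma/2$. Lemma 1(i) then gives

$$r^Td\le-\gamma\Delta/2,\qquad\|d\|\ge\Delta.$$

By (7), (9), (10) and Lemma 1(iii)–(iv), uniformly in $\alpha$,

$$\begin{aligned}\widetilde L(x+d)-\widetilde L(x+\alpha d)&\le-(1-\alpha)\gamma\Delta/2+o(\Delta),&&0\le\alpha\le1,\\ M(x+\tfrac12d)-M(x+\alpha d)&\le-(\tfrac12-\alpha)\gamma\Delta/2+o(\Delta),&&0\le\alpha\le\tfrac12.\end{aligned}$$

The first line uses $u_i(1)^2-u_i(\alpha)^2\le a_i^2=O(\Delta^2)$. It shows that the step minimizing $\widetilde L$ tends to one. So eventually there is only one subiteration, and $x^{k+1}=x^k+\alpha^kd^k$. The second line shows that any step minimizing $M$ is at least $\frac12-o(1)$.

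Thus $\alpha^k\ge\delta^{\rm dec}$ for large $k\in K$, whether the iteration is accepted or rejected. Since $\|d\|\ge\Delta$, (6) gives $\Delta_{k+1}\ge\Delta_k$. Also, (8) and (9) give $P_k\ge\delta^{\rm dec}\gamma\Delta_k/2-o(\Delta_k)$, whereas $\|x^{k+1}-x^k\|=O(\Delta_k)$.

*Step 3: the contradiction.*

By Step 2, the steps that start in $U$ have finite total length. The iterates come arbitrarily close to the centre of $U$ at arbitrarily late times, so they eventually stay in $U$. The positive sequence $\Delta_k$ is then eventually nondecreasing by Step 2, and tends to zero by Step 1. This is impossible. □

**Remark.** The proof in [9] passes to $LP(\bar x)$ with a box of positive size. If the radii do stay bounded away from zero along a subsequence converging to $\bar x$, Step 1 already completes the proof. Under (a), that step applies to any inexact line search whose steps pass (3)–(5). Inexact line searches with shrinking radii are not covered here.

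## 4. A counterexample

The following example shows that (a)–(c) cannot all be dropped. Let $\varphi(s)=|s|$ for $|s|\ge\frac12$ and $\varphi(s)=s^2+\frac14$ otherwise. Take $f\equiv0$, $X=[-3,3]^2$ and

$$g_1(x)=\varphi(x_1+x_2)-1,\qquad g_2(x)=\varphi(x_1+4x_2)-2.$$

All constraints are convex, continuously differentiable and strictly satisfied at the origin. The direction $-x$ shows that the EMFCQ holds everywhere and that (A2) holds for every $C>0$.

Give $g_1$ the weight 5 and all other constraints the weight 1. Use the box $[-10,10]^2$ and the parameters $\delta^{\rm dec}=0.2$, $\delta^{\rm inc}=0.8$, $\sigma<\eta=0.9$ and $\tau\le\frac12$. The algorithm can then generate

$$x^k=(-1)^k(2+q_k,\ q_k),\qquad q_k=4^{-k},\quad k\ge1.$$

By symmetry it is enough to check one iteration from $x=(2+q,q)$ with $0<q\le\frac14$. At this point $g_1=1+2q$, $g_2=5q$ and $M=5+15q$.

*First subiteration.* The direction $d=(0,-2)$ satisfies all linearized constraints strictly. It is therefore optimal, with $t=0$ and $y=0$. Hence $\widetilde L\equiv0$, and $\alpha=5q/8$ is an exact minimizer. It leads to $x'=(2+q,-q/4)$, where $g_1=1+3q/4$, $g_2=0$ and $M=5+15q/4$. None of the termination criteria in [9, Section 2.1.5] is met.

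*Second subiteration.* The Lagrangian vanishes identically, so the BFGS update has a zero denominator and is skipped, as is customary. Thus $H=I$. The direction $(-4-5q/4,\,0)$ is conjugate to $d$ and strictly satisfies all constraints linearized at $x'$. It is therefore optimal, again with $y=0$. The unit step is an exact minimizer, and it ends the subiterations at $x''=-(2+q/4,\,q/4)$.

*Acceptance.* Condition (3) holds because $M(x'')=M(x')$. The function $M$ is affine between $x$ and $x'$, with $D_dM(x)=-18$, so (4) holds. Condition (5) holds because $D_dM(x')=-10\ge-18\eta$. Finally $0.4<\delta<0.44$, so the box is unchanged.

All multipliers are zero, so (A1) holds with a margin. Nevertheless, both limit points $\pm(2,0)$ have $g_1=1$ and are infeasible.

The error in [9] lies in the proof of Lemma 7, which takes $D_{d^k}M(x^k+\alpha^kd^k)-D_k$ to vanish as $\alpha^k\to0$. Here this difference equals 8 for every $k$. The example uses the freedom, left open in [9], to choose among optimal LP solutions and among line search minimizers. It makes no claim about a particular implementation.

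## 5. Conclusions

The convergence analysis of the SCP algorithm has been derived from identity (7) and the LP optimality conditions. The unrestricted statement of [9, Theorem 8] is false. With exact line searches and under (A1) and (A2), its conclusion holds for the unmodified algorithm at every feasible limit point, and at every limit point when the steps tend to zero. It also holds at every limit point if (A1) has a fixed margin and very short crossing steps are rejected.
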